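# Exactly Optimal Loads for Coded Computation over Generic Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded matrix-vector multiplication over a heterogeneous cluster, the loads that minimize the expected completion time are known only asymptotically, through the HCMM allocation, whose load ratios are typically irrational. We ask whether the exact optimum can be realized by cutting the matrix into finitely many equal blocks, and how many blocks it takes. We consider real-valued loads and independent shifted exponential or Weibull run-times with parameters in a fixed compact set. For every sufficiently large cluster of $n$ workers that satisfies a mild genericity condition, we prove that *every* optimal allocation consists of whole blocks from a partition into $O(n^2)$ equal parts. This bound is tight up to logarithmic factors for clusters with continuously distributed random speeds. Now suppose there are $K\ge2$ machine types, each forming a constant fraction of the cluster, whose load ratios satisfy a Diophantine condition that holds almost everywhere. Then the number of blocks is $n^{2K/(K+1)+o(1)}$, and the exact optimum is one of $O(n^2)$ explicit roundings of HCMM. For two such types, the optimal load ratio is a continued-fraction convergent of the HCMM ratio.

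**Index Terms:** Coded computation, heterogeneous clusters, subpacketization, Diophantine approximation.

## I. Introduction

Coding allows a distributed computation to finish without its slowest workers. For matrix-vector multiplication on identical machines, Lee et al. [2] cut the matrix into equal blocks, apply an MDS code, and give one coded block to each worker. When the machines differ, their loads should differ too. Reisizadeh, Prakash, Pedarsani and Avestimehr [1] pose the problem $\mathcal P_{\rm main}$ of choosing the loads that minimize the expected completion time. Regarding its exact solution as intractable, they maximize the expected number of returned results instead. They prove that the resulting allocation, Heterogeneous Coded Matrix Multiplication (HCMM), is asymptotically optimal.

Later work treats groups of identical workers [3], several masters [4], and results returned in batches [5]. These papers also optimize a tractable surrogate or a lower bound, and they do not identify the minimizers of $\mathcal P_{\rm main}$. A related line of work studies storage allocation, in which one maximizes the probability that a weighted Bernoulli sum reaches a threshold [6]–[8]. That objective is piecewise constant in the weights, so rational optima exist automatically. In $\mathcal P_{\rm main}$ a load also determines when its worker finishes, and there is no such reason for the optimum to be rational.

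We ask how finely the matrix must be cut to attain the exact optimum of $\mathcal P_{\rm main}$. HCMM suggests that no finite partition is enough, since its loads come from transcendental equations. We show that on large generic clusters the opposite holds: all optimal loads are integer multiples of one block size, although nothing in the problem requires this. We then determine the exponent of the number of blocks for random clusters and for clusters with finitely many Diophantine types. In the latter case we reduce $\mathcal P_{\rm main}$ to a search over one integer.

We now outline the argument. The last result that the master receives usually overshoots the number of rows it needs. If the loads and the target are multiples of $h$, an average of $h/2$ rows of this waste disappears. Moving the loads away from HCMM costs only a quadratic amount, so some lattice is always worth using. The difficulty is to exclude every other real load vector. Beurling's extremal function bounds the saving of any allocation in terms of the first frequency at which its loads are nearly integral, and the bound matches the saving of a lattice. An optimal allocation must therefore nearly attain equality, which places it very close to a lattice. Finally, the objective has a cusp at the lattice point, which places the optimum exactly on it.

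The half-span correction for lattice sums is classical [9], and Bobkov [10] relates normal approximation to Diophantine properties of the summands. Our first frequency is a version of the least common denominator of Rudelson and Vershynin [11]. The use of Beurling's function as a sharp smoothing inequality is described by Vaaler [12]. These works estimate the distribution of a given sum. Here we use their tools to determine exact minimizers over all weights.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e(y)=e^{2\pi iy}$, $L=\log n$, and $\Phi$ for the standard normal CDF. Positive constants $c,C$ depend only on the fixed data and may change between occurrences. $\tilde O(y)$ means $O(yL^C)$. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(n^{-A})$ for every $A$. Throughout, $n$ is sufficiently large.

## II. Problem Formulation and Main Results

### A. Computation Model

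A master wants to multiply a matrix with $r$ rows by a vector. Worker $i$ holds $\ell_i\ge0$ coded rows and returns all its inner products at once. Any $r$ inner products suffice for decoding. As in the analysis of [1], loads are real numbers.

**Definition 1 (Subpacketization).** The subpacketization of $\ell$ is the least positive integer $k$ such that every $\ell_i$ is an integer multiple of $r/k$. It is infinite if there is no such $k$.

An allocation with subpacketization $k$ is implemented by an MDS code on $k$ equal blocks. It uses whole rows whenever $k$ divides $r$.

### B. Network Model

Worker $i$ finishes at time $\ell_iZ_i$. The $Z_i$ are independent, with CDFs
$$F_i(z)=1-e^{-(\mu_i(z-a_i))^{\alpha_i}},\qquad z\ge a_i .$$
The case $\alpha_i=1$ is the shifted exponential model. The completion time is
$$T(\ell,r)=\min_{A:\ \sum_{i\in A}\ell_i\ge r}\ \max_{i\in A}\ell_iZ_i .$$

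### C. Problem Formulation

The problem is
$$\mathcal P_{\rm main}:\qquad \underset{\ell\in[0,\infty)^n}{\text{minimize}}\quad \mathbb E[T(\ell,r)].$$
A minimizer exists, because $T$ is lower semicontinuous in $\ell$ and loads above $r$ can be lowered to $r$. We denote its completion time by $T_{\sf OPT}$.

The function $zF_i'(z)-F_i(z)$ is positive just after $a_i$ and tends to $-1$. Its derivative $zF_i''(z)$ changes sign at most once, from positive to negative. Hence it has a unique zero $\lambda_i>a_i$, and $F_i''(\lambda_i)<0$. It follows that $g_i(y)=yF_i(1/y)$ has a unique, nondegenerate maximum at $\ell_i^*=1/\lambda_i$. Put $s=\sum_ig_i(\ell_i^*)$. HCMM, in the form used in the experiments of [1], assigns the loads $(r/s)\ell_i^*$. We denote its completion time by $T_{\sf HCMM}$.

**Assumptions.** All triples $(a_i,\mu_i,\alpha_i)$ lie in a fixed compact set $\mathcal K\subset(0,\infty)^3$, and $\beta\in(0,1/10]$ is fixed.

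**Definition 2.** The cluster is *$\beta$-generic* if $\operatorname{dist}(\ell^*,h\mathbb Z^n)\ge n^\beta$ for all $h\ge n^{-\beta}$.

The typical distance from $h\mathbb Z^n$ is of order $h\sqrt n$ when $h\le1$. The condition therefore excludes only clusters whose HCMM loads are already very close to multiples of a coarse unit, such as homogeneous clusters.

### D. Main Results

**Theorem 1.** There are constants $n_0$ and $C$, depending only on $\mathcal K$ and $\beta$, such that on every $\beta$-generic cluster with $n\ge n_0$ workers, every solution of $\mathcal P_{\rm main}$ has subpacketization at most $Cn^2$.

*Remark 1.* The conclusion is exact, and the minimization ranges over all real load vectors. No two workers need be alike.

**Theorem 2.** Let the parameter triples be drawn independently from a fixed law on $\mathcal K$ under which $\lambda_i$ has a bounded density. With probability at least $1-e^{-cn}$, the cluster is $\frac1{10}$-generic, every solution has subpacketization between $n^2/(\log n)^C$ and $Cn^2$, and
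$$\mathbb E[T_{\sf HCMM}]/\mathbb E[T_{\sf OPT}]=1+n^{-2+o(1)}.$$

Next, fix $K\ge2$ machine types, each with at least $cn$ workers. Let $\theta=(\lambda_{(1)}/\lambda_{(j)})_{j=2}^K$ list their HCMM loads relative to type 1. Call $\theta$ *Diophantine* if for every $\epsilon>0$ there is $c_\epsilon>0$ with
$$\operatorname{dist}(q\theta,\mathbb Z^{K-1})\ge c_\epsilon\, q^{-1/(K-1)-\epsilon}\qquad\text{for all integers }q\ge1 .$$
Almost every $\theta$ is Diophantine. So is every algebraic $\theta$ whose coordinates, together with $1$, are linearly independent over $\mathbb Q$ [13].

**Theorem 3.** Consider $K$ such types with $\theta$ Diophantine, and let $n$ be large. Every solution has subpacketization $k=n^{2K/(K+1)+o(1)}$ and gives each worker the multiple of $r/k$ nearest to its HCMM load. Moreover,
$$\mathbb E[T_{\sf HCMM}]/\mathbb E[T_{\sf OPT}]=1+n^{-2K/(K+1)+o(1)}.$$

*Remark 2.* On these clusters, $\mathcal P_{\rm main}$ is solved exactly by comparing $O(n^2)$ explicit allocations, one for each $k$. That workers of the same type receive equal loads is part of the conclusion.

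**Theorem 4.** In the setting of Theorem 3 with $K=2$, the ratio of the type-2 load to the type-1 load in every solution is a continued-fraction convergent of $\theta$, with denominator $n^{1/3+o(1)}$.

*Remark 3.* Suppose type 2 is type 1 sped up by the golden ratio. On a large cluster, the optimal numbers of blocks per worker are then two consecutive Fibonacci numbers.

## III. The Structure of Optimal Allocations and Proof of Theorem 1

### A. Normalization and Preliminary Estimates

Since $T(y\ell,yr)=yT(\ell,r)$ for $y>0$, we take $r=s=\Theta(n)$. HCMM is then $\ell^*$. Put
$$\gamma=\mathbb E[T_{\sf OPT}],\quad \Lambda=\frac2{\min_{\mathcal K}a},\quad \omega_0=\frac1{4\Lambda},\quad \eta=\frac L{\sqrt n},\quad I=[1-\eta,1+\eta].$$
Let $D(x)=s-\sum_ig_i(x_i)$. By compactness, uniformly for $y\in[0,2\Lambda]$,
$$c(y-\ell_i^*)^2\le g_i(\ell^*_i)-g_i(y)\le C(y-\ell_i^*)^2. \tag{1}$$
Fix a small $c_0>0$ such that the following hold for $|y-\ell_i^*|\le c_0$ and $|t-1|\le c_0$: the function $F_i(t/y)$ is smooth with uniformly bounded derivatives, it lies in $[c,1-c]$, and $g_i''(y)\le-c$.

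It helps to separate the two roles of a load. For a *timing* vector $x$ and a *weight* vector $w$, define
$$J_i(t)=\mathbb 1\{x_iZ_i\le t\},\qquad X(t)=\sum_iw_iJ_i(t),\qquad V(x,w,\rho)=s\int_0^\infty\Pr[X(t)<\rho]\,dt .$$
Thus $V(x,x,\rho)=s\,\mathbb E[T(x,\rho)]$. By scaling,
$$V(x,x,\rho)\ge\gamma\rho\qquad\text{for all }x\text{ and }\rho, \tag{2}$$
with equality when $x$ is optimal and $\rho=s$.

Let $\bar X(t)$, $\sigma_t^2$ and $\phi_t(\omega)=\mathbb E\,\mathbf e(\omega X(t))$ be the mean, variance and characteristic function of $X(t)$. Let $\nu=s\int_I\mathrm{Law}(X(t))\,dt$. Fix a smooth even cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[-\omega_0,\omega_0]$ and supported in $[-2\omega_0,2\omega_0]$. Put
$$f_t(y)=\int\chi(\omega)\phi_t(\omega)\mathbf e(-\omega y)\,d\omega .$$

We use three terms.

- A vector $x\in[0,\Lambda]^n$ is *near* if $\|x-\ell^*\|=\tilde O(1)$.
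- It is *regular* if it is near and $\|x-\ell^*\|_\infty\le c_0$.
- A triple $(x,w,\rho)$ is *central* if $x$ and $w$ are near and $\rho=\bar X(1)+\tilde O(1)$.

A Bernoulli($p$) variable $J$ satisfies $|\mathbb E\,\mathbf e(\xi J)|\le\exp(-8p(1-p)\operatorname{dist}(\xi,\mathbb Z)^2)$. Hence, for regular timing and $t\in I$,
$$\Big|\mathbb E\,\mathbf e\Big(\sum_i\xi_iJ_i(t)\Big)\Big|\le\exp\big(-c\operatorname{dist}(\xi,\mathbb Z^n)^2\big). \tag{3}$$
For near timing, the same bound holds after deleting $\tilde O(1)$ coordinates. If $w$ is near, genericity gives
$$\operatorname{dist}(\omega w,\mathbb Z^n)\ge cn^\beta\qquad(\omega_0\le|\omega|\le n^\beta). \tag{4}$$
So $\phi_t$ is negligible in this range whenever $x$ and $w$ are near.

The next two lemmas are proved in the Appendix.

**Lemma 1.** We have $\gamma=1+\tilde O(1/n)$. If $\ell$ is optimal, then $(\min(\ell_i,\Lambda))_i$ is near.

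**Lemma 2.** Let $(x,w,\rho)$ be central.

(i) On $I$, $\bar X(t)=\rho+s(t-1)+\tilde O(1)$. Also $V(x,w,\rho)=s(1-\eta)+\nu((-\infty,\rho))+\mathrm{neg}$.

(ii) For all real $y$, $s\int_I|f_t(y)|\,dt\le1+\tilde O(n^{-1/2})$. Also $s\int_If_t(\rho)\,dt=1+\tilde O(n^{-1/2})$, and $|f_t'|\le C/n$ for $t\in I$.

(iii) If $x$ is regular and $q\in C^2(I)$, then
$$s\int_Iq(t)f_t(\rho)\,dt=Nq(1)+\tilde O(\|q\|_{C^2}/n),$$
where $N=s/\bar X'(1)=1+O\big((\|x-\ell^*\|_1+\|w-\ell^*\|_1)/n\big)$.

### B. A Smoothed Formulation of $\mathcal P_{\rm main}$

In this subsection $w=x$ is near. Let $W$ be an independent centered Gaussian variable of variance $n^{-\beta}$. Define the excess over the optimum and its smoothed version by
$$\mathcal E(x)=s(1-\eta)+\nu((-\infty,s))-\gamma s,$$
$$S(x)=s(1-\eta)+\mathbb E\,\nu((-\infty,s+W))-\gamma s .$$
Note that $|W|\le1$ outside an event of negligible probability.

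**Lemma 3.** Let $x$ be near.

(i) $S(x)\ge-\mathrm{neg}$. If $x\in h\mathbb Z^n$, then $S(x)\ge\gamma h/2-\mathrm{neg}$.

(ii) Replacing $x_i$ by $\ell_i^*$ lowers $S$ by at least $c(x_i-\ell_i^*)^2-\tilde O(n^{-1/2})$.

(iii) If $x$ is regular, then $\|\nabla(S-D)(x)\|=\tilde O(n^{-1/2})$ and $|\partial_i^2S(x)|\le C$.

(iv) If $\|x-\ell^*\|_\infty\le c_0/2$, then $S(x)\ge c/n$.

*Proof.* (i) The first claim follows from (2) and Lemma 2(i). If $x\in h\mathbb Z^n$, genericity gives $h<n^{-\beta}$, and
$$V(x,x,\rho)=V(x,x,h\lceil\rho/h\rceil)\ge\gamma h\lceil\rho/h\rceil .$$
The Gaussian $(s+W)/h$ has standard deviation at least $n^{\beta/2}$, so its fractional part is uniform up to a negligible error. Therefore $\mathbb E[h\lceil(s+W)/h\rceil]=s+h/2+\mathrm{neg}$.

(ii) A superscript $i$ will mean that the weight of worker $i$ is set to zero. Let $\bar f^i_t$ be the density of $X^i(t)-W$. Conditioning on $J_i(t)$ gives
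$$S(x)=(\text{a term not involving }x_i)-s\int_IF_i(t/x_i)\int_0^{x_i}\bar f_t^i(s-y)\,dy\,dt. \tag{5}$$
By (4) and the Gaussian decay of the characteristic function of $W$, the density $\bar f^i_t$ and its derivative agree with those of $\mathbb Ef^i_t(\cdot+W)$ up to negligible errors. So Lemma 2 applies to $\bar f_t^i(s-y)$.

On $I$, (1) gives
$$x_iF_i(t/x_i)=tg_i(x_i/t)\le g_i(\ell_i^*)-c(x_i-\ell_i^*)^2+O(\eta).$$
When $x_i=\ell_i^*$, this quantity is $g_i(\ell_i^*)+O(\eta)$. Now apply Lemma 2(ii) to (5).

(iii) Differentiating (5) and using Lemma 2(iii) gives
$$\partial_iS=-N^ig_i'(x_i)+\tilde O(1/n),\qquad N^i=1+\tilde O(n^{-1/2}).$$
Since $\|\nabla D(x)\|\le C\|x-\ell^*\|=\tilde O(1)$, the gradient bound follows. Differentiating twice gives
$$|\partial_i^2S|\le C\sup_y s\int_I\big(\bar f^i_t(y)+|(\bar f^i_t)'(y)|\big)dt\le C .$$

(iv) Round the coordinates of $x$ to neighboring multiples of $h$, independently and without bias. By (iii), each coordinate raises the expectation of $S$ by at most $Ch^2$. By (i), $\gamma h/2-\mathrm{neg}\le S(x)+Cnh^2$. Take $h$ to be a small constant times $1/n$. ∎

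We next use Beurling's function
$$\mathcal B(z)=\frac{\sin^2\pi z}{\pi^2}\Big(\frac2z+\sum_{j\ge0}\frac1{(z-j)^2}-\sum_{j\ge1}\frac1{(z+j)^2}\Big).$$
It is entire of exponential type $2\pi$, is bounded on $\mathbb R$, and satisfies $\int(\mathcal B-\operatorname{sgn})=1$ [12]. Put $H=(1+\mathcal B)/2$ and $b=H-\mathbb 1_{[0,\infty)}$, so that $\int b=1/2$.

For $y>0$, the identity $\sum_{j\in\mathbb Z}(y-j)^{-2}=\pi^2/\sin^2\pi y$ and telescoping give
$$b(y)=\frac{\sin^2\pi y}{\pi^2}\sum_{j\ge1}\frac1{(y+j-1)(y+j)^2},$$
$$b(-y)=\frac{\sin^2\pi y}{\pi^2}\sum_{j\ge0}\frac1{(y+j)^2(y+j+1)} .$$
In particular,
$$b(y)\ge\frac{\sin^2\pi y}{\pi^2(1+|y|)^3}\qquad(y\in\mathbb R). \tag{6}$$

**Lemma 4.** Let $x$ be near and $n^\beta\le\Omega\le n^2$. Suppose $\phi_t(\omega)$ is uniformly negligible for $t\in I$ and $\omega_0\le|\omega|\le\Omega$. Then both
$$|S(x)-\mathcal E(x)|\qquad\text{and}\qquad S(x)-\mathcal E(x)+\int b(\Omega(y-s))\,d\nu(y)$$
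are at most
$$\frac{1+\tilde O(n^{-1/2})}{2\Omega}+\epsilon_n .$$
Here $\epsilon_n=O(n^{-\beta/2})$ in general, and $\epsilon_n=\tilde O(n^{-1-\beta/2})$ if $x$ is regular.

*Proof.* Let $u=s\int_If_t\,dt$ and $U(\rho)=\int_{-\infty}^\rho u$. By Lemma 2(ii), $|u|\le1+\tilde O(n^{-1/2})$. The Fourier transform of $\nu-u\,dy$ vanishes on $[-\omega_0,\omega_0]$ and is negligible on $[-\Omega,\Omega]$. Hence
$$\mathbb E\,\nu((-\infty,s+W))=\mathbb E\,U(s+W)+\mathrm{neg}=U(s)+O(\epsilon_n).$$
In the regular case, the last step uses $\mathbb EW=0$ and $u=N+\tilde O(1/n)$ on $[s-1,s+1]$.

The Fourier transform of $H$ is supported in $[-1,1]$, and away from zero it is bounded by $1+1/|\omega|$. So both functions $H(\pm\Omega(y-s))$ have negligible integrals against $\nu-u\,dy$. Integrating
$$\mathbb 1\{y<s\}=1-H(\Omega(y-s))+b(\Omega(y-s))$$
against this measure gives
$$\nu((-\infty,s))-U(s)\ge\int b(\Omega(y-s))\,d\nu-\frac{\sup|u|}{2\Omega}-\mathrm{neg}.$$
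Similarly, $\mathbb 1\{y<s\}\le H(\Omega(s-y))$ gives $\nu((-\infty,s))-U(s)\le\sup|u|/(2\Omega)+\mathrm{neg}$. ∎

### C. Locating the Lattice

Fix an optimal allocation $\ell$. A load of at least $\Lambda$ cannot return before time $2$. So, by Lemma 1, the truncated vector $\hat\ell=(\min(\ell_i,\Lambda))_i$ is near and has $\mathcal E(\hat\ell)\le\mathrm{neg}$. Lemma 4 with $\Omega=n^\beta$ gives $S(\hat\ell)=O(n^{-\beta/2})$. Lemma 3(i) and (ii) then force $\|\hat\ell-\ell^*\|_\infty=o(1)$. Thus $\hat\ell=\ell$, this vector is regular, and $\mathcal E(\ell)$ is negligible.

Put $G=S(\ell)$ and $\Delta=\|\ell-\ell^*\|$. Lemma 3(iv) and a second use of Lemma 4 give $c/n\le G\le n^{-\beta}$. Integrating Lemma 3(iii) along the segment from $\ell^*$ to $\ell$, and using (1) and $S(\ell^*)\ge0$, we obtain
$$\Delta^2\le CG+\tilde O(1/n)=O(n^{-\beta}). \tag{7}$$

Let $d(\omega)=\operatorname{dist}(\omega\ell,\mathbb Z^n)$. Let $\Omega$ be the smallest $\omega\ge\omega_0$ with $d(\omega)\le L$, capped at $n^2$. By (4), $\Omega>n^\beta$. By (3), Lemma 4 applies with this $\Omega$. Since $G\ge c/n$, it shows that
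$$\Omega\le Cn,\qquad G+\int b(\Omega(y-s))\,d\nu\le\frac{1+\tilde O(n^{-\beta/2})}{2\Omega}. \tag{8}$$
In particular the cap is not reached, so $d(\Omega)\le L$.

For the reverse inequality, suppose $\omega_0\le\omega\le\Omega$ and $d(\omega)\le n^{\beta/4}$. By (4), $\omega>n^\beta$. Some point of $\omega^{-1}\mathbb Z^n$ lies within $n^{\beta/4}/\omega$ of $\ell$. On the segment joining it to $\ell$, we have $\|\nabla S\|=O(n^{-\beta/2})$ by (7) and Lemma 3(iii). Lemma 3(i) at that point therefore gives
$$G\ge\frac{1-O(n^{-\beta/4})}{2\omega}.$$
Comparing with (8), first at $\omega=\Omega$ and then at smaller $\omega$, yields
$$G=\frac{1+O(n^{-\beta/4})}{2\Omega},\qquad \int b(\Omega(y-s))\,d\nu=\frac{O(n^{-\beta/4})}\Omega, \tag{9}$$
$$d(\omega)>n^{\beta/4}\qquad(\omega_0\le|\omega|\le3\Omega/4). \tag{10}$$

Let $m$ be an integer vector nearest to $\Omega\ell$, and put $p_i=F_i(1/\ell_i)$. Define
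$$h=\frac{\langle p,\ell\rangle}{\langle p,m\rangle},\qquad w=hm,\qquad v=\ell-w,\qquad \varepsilon=\|v\| .$$
From $\|\Omega\ell-m\|\le L$ we get $h\Omega=1+O(L/(\sqrt n\,\Omega))$, and hence
$$\langle p,v\rangle=0,\qquad \varepsilon\le CLh,\qquad \|v\|_\infty\le(\tfrac12+o(1))h .$$
Write $s=hk+\delta$, with $k$ an integer and $|\delta|\le h/2$.

Let $M(t)=\sum_im_iJ_i(t)$. By (10),
$$\operatorname{dist}(\omega w,\mathbb Z^n)\ge n^{\beta/4}-CL\qquad(\omega_0\le|\omega|\le1/(2h)).$$
Fourier inversion and (3) then give, for weights $w$, any regular timing, $t\in I$ and $j\in\mathbb Z$,
$$\Pr[M^i(t)=j]=hf_t^i(hj)+\mathrm{neg}. \tag{11}$$

### D. Exactness of the Lattice

Suppose that $\varepsilon>0$. With timing $\ell$, put $Y(t)=\sum_iv_iJ_i(t)$. The aggregate return of the optimal allocation, minus its target $s$, is then
$$h(M(t)-k)+Y(t)-\delta. \tag{12}$$
Let $\dot y=\frac d{dt}\mathbb EY(t)\big|_{t=1}$, which is $O(\sqrt n\,\varepsilon)$, and define
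$$v'=v-(\dot y/s)w,\qquad Y'=\sum_iv_i'(J_i(1)-p_i).$$
Clearly $\|v'\|\le C\varepsilon$. Also $\langle p,v'\rangle=-(\dot y/s)\langle p,w\rangle$, so $|\dot y|\le C\sqrt n\|v'\|$. Hence $\|v'\|=\Theta(\varepsilon)$. Moreover, $\|\Omega v'\|_\infty\le2/3$.

Since $\mathbb EY(1)=0$, Hoeffding's inequality shows that for each $t\in I$,
$$|Y(t)|\le CL\varepsilon\quad\text{outside an event of negligible probability.} \tag{13}$$

The next lemma, proved in the Appendix, describes $Y$ while $M$ is at the critical level.

**Lemma 5.** Uniformly for $|\zeta|\le L^2/\varepsilon$,
$$\Gamma(\zeta):=s\int_I\mathbb E\big[\mathbb 1\{M(t)=k\}\,\mathbf e(\zeta Y(t))\big]dt=h\big(\mathbb E\,\mathbf e(\zeta Y')+\tilde O(n^{-1/6})\big).$$

Let $\Pi$ be the probability measure with characteristic function $\Gamma/\Gamma(0)$.

*Proof of Theorem 1.* We derive a contradiction from $\varepsilon>0$ in four steps.

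*Step 1: $\varepsilon$ is much smaller than $h$.* Restrict the integral in (9) to the event $M(t)=k$. By (6), (12) and (13),
$$\int\sin^2(\pi\Omega(y-\delta))\,d\Pi(y)=\tilde O(n^{-\beta/4}).$$
So the characteristic function of $\Pi$ at $\Omega$ has modulus $1-\tilde O(n^{-\beta/4})$. By Lemma 5, so does $\mathbb E\,\mathbf e(\Omega Y')$. Since $\|\Omega v'\|_\infty\le2/3$, we have $\operatorname{dist}(\Omega v',\mathbb Z^n)\ge\|\Omega v'\|/2$. Now (3) gives
$$\varepsilon=\tilde O(n^{-\beta/8})\,h. \tag{14}$$

*Step 2: $\Pi$ has a lower tail.* The variable $Y'/\varepsilon$ has mean zero, variance $\Theta(1)$ and bounded fourth moment. By Hölder's inequality its negative part has mean at least $c$. The Paley–Zygmund inequality then gives a constant $c_1>0$ with $\Pr[Y'\le-2c_1\varepsilon]\ge3c_1$. The laws of $Y'/\varepsilon$ are tight. Lemma 5 and Lévy's continuity theorem, applied along subsequences, therefore imply
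$$\Pi((-\infty,-c_1\varepsilon))\ge2c_1. \tag{15}$$

*Step 3: changing the timing costs $o(\varepsilon)$.* Let $x=w+\vartheta v$ with $0\le\vartheta\le1$. The triple $(x,w,hk)$ is central, because $\langle p,v\rangle=0$ gives
$$\sum_iw_iF_i(1/x_i)=s-D(x)+O(\varepsilon^2).$$
For fixed weights, the completion time is Lipschitz in $x$, with the integrable constant $\max_jZ_j$. Almost surely, its derivative in $x_i$ is $Z_i$ if worker $i$ completes the task, and zero otherwise. Hence
$$\partial_{x_i}V(x,w,hk)=s\int_0^\infty q_i(t)\Pr[k-m_i\le M^i(t)<k]\,dt,$$
where $q_i(t)=tF_i'(t/x_i)/x_i^2$.

We have $\int q_i=\mathbb EZ_i=O(1)$. Outside $I$, the probability is negligible by Lemma 2(i), Hoeffding's inequality and monotonicity in $t$. Inside $I$, we use (11) and Lemma 2(iii). This gives
$$\partial_{x_i}V=N^iw_iq_i(1)+\tilde O(1/n),\qquad N^i=1+O\big(n^{-1}+(\Delta+\varepsilon)n^{-1/2}\big).$$
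The identity $\lambda_iF_i'(\lambda_i)=F_i(\lambda_i)$ gives $w_iq_i(1)=p_i+O(|\ell_i-\ell_i^*|+|v_i|)$. So $\|\nabla_xV-p\|=o(1)$ by (7). Integrating in $\vartheta$ and using $\langle p,v\rangle=0$, we obtain
$$V(\ell,w,hk)=V(w,w,hk)+o(\varepsilon).$$
Now $V(\ell,\ell,s)=\gamma s$, while $V(w,w,hk)\ge\gamma hk$ by (2). Therefore
$$R:=V(\ell,\ell,s)-V(\ell,w,hk)\le\gamma\delta+o(\varepsilon). \tag{16}$$

*Step 4: changing the weights costs more.* If $|Y(t)|<h/2$, then (12) is negative exactly when $M(t)<k$, or when $M(t)=k$ and $Y(t)<\delta$. By (13), (14) and Lemma 2(i),
$$R=\Gamma(0)\,\Pi((-\infty,\delta))+\mathrm{neg},\qquad \Gamma(0)=(1+o(1))h. \tag{17}$$

Suppose first that $\delta\ge-c_1\varepsilon$. Then (15) and (17) give $R\ge c_1h$, so $\delta\ge c_1h/2$ by (16). By (13) and (14), this forces $\Pi((-\infty,\delta))=1-o(1)$. Hence $R=(1+o(1))h$, which contradicts (16) because $\delta\le h/2$.

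Suppose instead that $\delta<-c_1\varepsilon$. Then (16) gives $R\le-c_1\varepsilon/2<0$, while (17) gives $R\ge-\mathrm{neg}$. So $\varepsilon$ is negligible. Consequently $|Y(t)|\le\sqrt n\,\varepsilon<h/2$ for every $t$ and every outcome. Thus $M(t)<k$ always makes (12) negative, and $R\ge0$ holds exactly. This is again a contradiction.

We conclude that $\ell=hm$. Next,
$$\gamma s=V(\ell,\ell,s)=V(\ell,\ell,h\lceil s/h\rceil)\ge\gamma h\lceil s/h\rceil,$$
so $s=hk$. If the $m_i$ had a common divisor $j\ge2$, then $d(1/(jh))=0$ with $\omega_0\le1/(jh)\le3\Omega/4$, contrary to (10). So the subpacketization is exactly $k$, and $k=s/h\le Cn^2$ by (8). ∎

For later use, (7) and (9) give
$$S(\ell)=(1+O(n^{-\beta/4}))\,h/2,\qquad h\ge c/n,\qquad \Delta^2=\tilde O(h). \tag{18}$$

## IV. Random and Typed Clusters and Proofs of Theorems 2, 3 and 4

Put $G^*=S(\ell^*)$. By Lemma 3(iii), every regular $x$ satisfies
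$$S(x)=G^*+D(x)+\tilde O(n^{-1/2})\|x-\ell^*\|. \tag{19}$$
Also, by Lemma 2(i),
$$\frac{\mathbb E[T_{\sf HCMM}]}{\mathbb E[T_{\sf OPT}]}=1+\frac{\mathcal E(\ell^*)}{\gamma s}+\mathrm{neg}. \tag{20}$$

*Proof of Theorem 2.* The variable $\ell_i^*$ has a bounded density on $[0,\Lambda]$. So for a small constant $c_2$ and every $\omega\ge\omega_0$,
$$\Pr[\operatorname{dist}(\omega\ell_i^*,\mathbb Z)\le2c_2]\le1/4 .$$
Apply Hoeffding's inequality and a union bound over a grid of spacing $c_2/\Lambda$ in $[\omega_0,n^2]$. With probability at least $1-e^{-cn}$,
$$\operatorname{dist}(\omega\ell^*,\mathbb Z^n)\ge c\sqrt n\qquad(\omega_0\le\omega\le n^2).$$
For spacings larger than $1/\omega_0$, the nearest lattice point is $0$. The cluster is therefore $\frac1{10}$-generic, and Theorem 1 applies.

By (18), $cnh^2\le\Delta^2=\tilde O(h)$. So $h=\tilde O(1/n)$, which is the lower bound on $k$. Lemma 3(iv), (18) and (19) give $c/n\le G^*\le\tilde O(1/n)$. Lemma 4 with $\Omega=n^2$ gives $\mathcal E(\ell^*)=(1+o(1))G^*$, and (20) completes the proof. ∎

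*Proof of Theorem 3.* Put $\psi=(K-1)/(K+1)$ and $\kappa=1/(10K)$.

*Genericity.* Suppose the $K$ values $\ell^*_{(j)}/y$ are within $\iota$ of integers, and let $q$ be the integer nearest to $\ell^*_{(1)}/y$. If $q\ge1$, then $q\le C/y$ and $\operatorname{dist}(q\theta,\mathbb Z^{K-1})\le C\iota$. If $q=0$, then $\operatorname{dist}(\ell^*,y\mathbb Z^n)\ge c\sqrt n$. So, for every $\epsilon>0$,
$$\operatorname{dist}(\ell^*,y\mathbb Z^n)\ge c_\epsilon\sqrt n\,\min(y,1)^{K/(K-1)+\epsilon}. \tag{21}$$
In particular, the cluster is $\frac1{10}$-generic.

*The block size.* Taking $y=h$ in (21) and using $\Delta^2=\tilde O(h)$ gives $h\le n^{-\psi+o(1)}$.

For the other direction, fix $0<\epsilon<\kappa$ and let $Q=n^{\psi+\epsilon}$. Dirichlet's theorem gives $q\le Q$ with $\operatorname{dist}(q\theta,\mathbb Z^{K-1})\le CQ^{-1/(K-1)}$. The Diophantine condition forces $q=Q^{1-o(1)}$. Put $h'=\ell^*_{(1)}/q$. The point $x\in h'\mathbb Z^n$ nearest to $\ell^*$ satisfies
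$$\|x-\ell^*\|^2\le Cnh'^2Q^{-2/(K-1)}=o(h').$$
Lemma 3(i) and (19) then give $G^*\ge h'/3\ge cn^{-\psi-\epsilon}$.

On the other hand, (1), (18) and (19) give $G^*\le h+\tilde O(1/n)$. Since $\epsilon$ is arbitrary,
$$h=n^{-\psi+o(1)},\qquad G^*=n^{-\psi+o(1)}. \tag{22}$$
Hence $k=s/h=n^{2K/(K+1)+o(1)}$.

*The gap.* We have $(\psi+\kappa)/(K-1)\le1/3+1/20<1/2$. So (21) and (3) allow us to apply Lemma 4 to $\ell^*$ with $\Omega=n^{\psi+\kappa}$. Thus $\mathcal E(\ell^*)=(1+o(1))G^*$, and (20) gives the stated ratio.

*Individual loads.* Keep the other loads fixed and give worker $i$ a load $y\in\{\ell_i-h,\ell_i,\ell_i+h\}$. By (11), up to a negligible error and a term not involving $y$, the value of $V$ at threshold $s$ is
$$-s\int_IF_i(t/y)\sum_{j=1}^{y/h}hf_t^i(s-jh)\,dt .$$
Raising $y$ by $h$ changes $F_i(t/y)$ by a function of $C^2$ norm $O(h)$, and adds one summand of weight $h$. By Lemma 2(iii), $V$ therefore changes by
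$$-N^i\big(g_i(y+h)-g_i(y)\big)+\tilde O(h/n).$$
Optimality of $\ell$ now implies
$$g_i'(\ell_i+h/2)\le O(h^2)+\tilde O(1/n),\qquad g_i'(\ell_i-h/2)\ge-O(h^2)-\tilde O(1/n).$$
Since $g_i''\le-c$, (22) gives $|\ell_i-\ell_i^*|\le(\frac12+o(1))h$ for every $i$.

Each type also contains a worker with $|\ell_i-\ell_i^*|\le C\Delta/\sqrt n=o(h)$. So the HCMM load of each type is within $o(h)$ of a multiple of $h$, and all workers of that type receive that multiple. ∎

*Proof of Theorem 4.* Let the optimal loads of the two types be $hq$ and $hj$. Put $\delta_0=q\theta-j$ and $u=\ell^*_{(1)}$. By (18) and (22),
$$q=n^{1/3+o(1)},\qquad |\delta_0|\le C\Delta/(h\sqrt n)\le n^{-1/3+o(1)} .$$
Call an integer pair $(q',j')$ *admissible* if $1\le q'\le2q$ and $\delta'=q'\theta-j'$ satisfies $|\delta'|\le|\delta_0|$. By the Diophantine condition, every admissible pair has
$$q'=n^{1/3+o(1)},\qquad |\delta'|=n^{-1/3+o(1)}.$$

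Give the two types loads $h'q'$ and $h'j'$. The quadratic Taylor approximation of $D$ is
$$A_1(h'q'-u)^2+A_2(h'j'-\theta u)^2,\qquad A_1,A_2=\Theta(n).$$
It is minimized at some $h'=(1+O(|\delta'|/q'))\,u/q'$. Its minimum is
$$\frac{u^2A_1A_2\,\delta'^2}{A_1q'^2+A_2j'^2}=(1+O(|\delta'|/q'))\,\frac{A\,\delta'^2}{q'^2},$$
where $A=u^2A_1A_2/(A_1+A_2\theta^2)=\Theta(n)$.

Apply Lemma 3(i) and (19) to this allocation, and apply (18) and (19) to the optimum. We obtain
$$\frac u{2q'}\le G^*+\frac{A\delta'^2}{q'^2}+O(n^{-1/3-c}),\qquad \frac u{2q}\ge G^*+\frac{A\delta_0^2}{q^2}-O(n^{-1/3-c}).$$
Put $R_0=u/(2G^*)$ and $P(z)=z(R_0-z)$. Let $y'=|\delta'|\sqrt{A/G^*}$ and $y=|\delta_0|\sqrt{A/G^*}$. Both are $n^{1/3+o(1)}$. The two inequalities become
$$y'^2\ge P(q')-O(n^{2/3-c}),\qquad y^2\le P(q)+O(n^{2/3-c}). \tag{23}$$

Every best approximation of the second kind is a convergent [14, Theorem 16]. So if $j/q$ is not a convergent, there is a pair $(q',j')$ with $1\le q'<q$ and $|\delta'|<|\delta_0|$. Define
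$$(q'',j'')=\begin{cases}(q-q',\ j-j')&\text{if }\delta'\delta_0>0,\\ (q+q',\ j+j')&\text{if }\delta'\delta_0<0.\end{cases}$$
This pair is admissible, and its value $y''$ satisfies $y=y'+y''$. Both $y'y''$ and $y''^2$ are $n^{2/3+o(1)}$, so (23) implies
$$P(q)-P(q')-P(q'')>0,\qquad P(q)-P(q')>0 .$$
In the first case, the first expression equals $-2q'(q-q')$, which is negative. In the second case, the two expressions equal $-2q'(R_0-q-q')$ and $(q-q')(R_0-q-q')$, which cannot both be positive. Hence $j/q$ is a convergent. ∎

## V. Conclusion

On large generic clusters, the real-valued problem $\mathcal P_{\rm main}$ has only rational solutions relative to $r$, and $O(n^2)$ equal blocks suffice to implement them. For finitely many Diophantine types the solutions are roundings of HCMM, and for two such types they follow the continued fraction of the HCMM ratio.

These results concern the structure of the optimum. The latency they save over HCMM is small, as Theorems 2 and 3 quantify, and we have not estimated the cluster size from which they apply. We do not treat non-generic clusters, and we leave open whether the logarithmic factor in Theorem 2 can be removed.

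## Appendix

Put $\sigma^2=\sum_i(\ell_i^*)^2F_i(\lambda_i)(1-F_i(\lambda_i))=\Theta(n)$. For all $x_i\in[0,\Lambda]$ and $t\in I$,
$$|F_i(t/x_i)-F_i(\lambda_i)|\le C(|x_i-\ell_i^*|+\eta).$$
Summing over $i$ gives, for $x,w\in[0,\Lambda]^n$,
$$\sigma_t^2=\sigma^2+O\big(\sqrt n\,(\|x-\ell^*\|+\|w-\ell^*\|+L)\big). \tag{24}$$

*Proof of Lemma 1.* Truncating loads at $\Lambda$ does not change $\min(T,2)$. So let $w=x\in[0,\Lambda]^n$, and put $\Delta=\|x-\ell^*\|$. For $t\in I$, we have $\bar X(t)=t(s-D(x/t))$. By (1),
$$\bar X(t)\le st,\qquad \bar X(t)\le st-c\Delta^2+CL^2 .$$
By Hoeffding's inequality, $\Pr[T\le1-\eta]$ is negligible. Hence
$$\mathbb E\min(T,2)\ge1-\eta+\int_I\Pr[X(t)<s]\,dt-\mathrm{neg}.$$

If $\Delta^2\ge L^2\sqrt n$, Hoeffding's inequality makes the integrand $1-\mathrm{neg}$, and the right side exceeds $1+\eta/2$. Otherwise, (24) and the Berry–Esseen theorem give
$$\Pr[X(t)<s]\ge\Phi\Big(\frac{s(1-t)+c\Delta^2}\sigma\Big)-\frac{C(\Delta+L^2)}{\sqrt n}.$$
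By symmetry, $\int_I\Phi(s(1-t)/\sigma)\,dt=\eta$. Therefore
$$\mathbb E\min(T,2)\ge1+\frac{c\min(\Delta^2,\sqrt n)-CL(\Delta+L^2)}n. \tag{25}$$

For $x=\ell^*$, we have $\bar X(t)=st-O(L^2)$. The same approximation gives $\mathbb ET\le1+CL^3/n$. Here the times after $1+\eta$ contribute negligibly, by Hoeffding's inequality, the bound $T\le\Lambda\max_iZ_i$, and Cauchy–Schwarz.

Comparing with (25), a truncated optimum has $\Delta\le L^2$, and $\gamma=1+\tilde O(1/n)$. ∎

*Proof of Lemma 2.* (i) All but $\tilde O(1)$ workers have $|x_i-\ell_i^*|\le c_0$. For each such worker, $w_iF_i(t/x_i)$ has bounded second derivative on $I$. Since $F_i'(\lambda_i)=g_i(\ell_i^*)$, its derivative at $t=1$ is
$$g_i(\ell_i^*)+O(|x_i-\ell_i^*|+|w_i-\ell_i^*|).$$
Summing proves the expansion of $\bar X$, and also the estimate of $N$ in (iii). Times outside $I$ are handled as in the proof of Lemma 1.

(ii) On the support of $\chi$, we have $|\phi_t(\omega)|\le e^{-8\sigma_t^2\omega^2}$. This gives $|f_t'|\le C/n$, and shows that frequencies $|\omega|>L/\sqrt n$ contribute negligibly. On the remaining frequencies, expand $\log\phi_t$ to third order, with remainder $O(n\omega^4)$. Uniformly in $y$, this gives
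$$f_t(y)=\frac{\Phi'(z)}{\sigma_t}\Big(1+\frac{\kappa_3(t)}{6\sigma_t^3}(z^3-3z)\Big)+\tilde O(n^{-3/2}),\qquad z=\frac{y-\bar X(t)}{\sigma_t}. \tag{26}$$
Here $\kappa_3(t)=O(n)$ is the third cumulant of $X(t)$. By (i) and (24),
$$f_t(y)=\sigma^{-1}\Phi'\big((y-\rho-s(t-1))/\sigma\big)+\tilde O(1/n).$$
Integrating over $I$ proves (ii).

(iii) Assume $\|q\|_{C^2}\le1$. Define $t_0$ by $\bar X(t_0)=\rho$, so that $t_0=1+\tilde O(1/n)$. Put $\tau=t-t_0$ and $z_0=-\bar X'(t_0)\tau/\sigma_{t_0}$.

The functions $\bar X$, $\sigma_t^2$ and $\kappa_3$ are smooth on $I$, with derivatives $O(n)$. So, with $y=\rho$ in (26),
$$z=z_0(1+b_1\tau+O(\tau^2)),\qquad \frac{q(t)}{\sigma_t}=\frac{q(t_0)+b_2\tau+O(\tau^2)}{\sigma_{t_0}},$$
for bounded coefficients $b_1,b_2$. Substituting gives
$$\sigma_{t_0}q(t)f_t(\rho)=q(t_0)\Phi'(z_0)+O_1(\tau)+\tilde O(1/n),$$
where
$$O_1(\tau)=b_2\tau\Phi'(z_0)+q(t_0)b_1\tau z_0\Phi''(z_0)+q(t_0)\frac{\kappa_3(t_0)}{6\sigma_{t_0}^3}(z_0^3-3z_0)\Phi'(z_0).$$
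The function $O_1$ is odd in $\tau$ and has Gaussian decay, so its integral over $I$ is negligible. Hence
$$s\int_Iq(t)f_t(\rho)\,dt=\frac{s\,q(t_0)}{\bar X'(t_0)}+\tilde O(1/n).$$
Replacing $t_0$ by $1$ costs a further $\tilde O(1/n)$. ∎

*Proof of Lemma 5.* Fourier inversion on $h\mathbb Z$ gives
$$\frac{\Gamma(\zeta)}h=s\int_I\int_{|\omega|\le1/(2h)}\mathbf e(-\omega hk)\,\mathbb E\,\mathbf e\Big(\sum_i\xi_iJ_i(t)\Big)d\omega\,dt,\qquad \xi=\omega w+\zeta v .$$
We have $\|\xi-\omega\ell\|=|\zeta-\omega|\varepsilon\le CL^2$. Also $d(\omega)=|\omega|\,\|\ell\|$ for $|\omega|\le\omega_0$. By (3) and (10), the integrand is therefore negligible unless $|\omega|\le L^3/\sqrt n$. The remaining region has measure $\tilde O(1)$ with respect to $s\,dt\,d\omega$.

Substitute $\omega'=\omega+\zeta\dot y/s$. This is a shift of size $O(L^2/\sqrt n)$, and it gives $\xi=\omega'w+\zeta v'$. The triple $(\ell,w,hk)$ is central, and
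$$\mathbb EY(t)=\dot y(t-1)+O(\eta^2\sqrt n\,\varepsilon).$$
So, by Lemma 2(i), the integrand equals
$$\mathbf e(\omega's(t-1))\prod_i\mathbb E\,\mathbf e\big(\xi_i(J_i(t)-\mathbb EJ_i(t))\big)+\tilde O(n^{-1/2}).$$

Call $i$ *large* if $|\zeta v_i'|>n^{-1/6}$, and *small* otherwise. There are $\tilde O(n^{1/3})$ large indices. In each large factor, replacing $(\omega',t)$ by $(0,1)$ costs $\tilde O(n^{-1/2})$. Each small factor equals
$$\exp(-2\pi^2p_i(1-p_i)\xi_i^2)+O(|\xi_i|^3+\eta\xi_i^2).$$
All factors have modulus at most one, and $\|\xi\|=\tilde O(1)$. The product is thus $Q(\omega')+\tilde O(n^{-1/6})$, where
$$Q(\omega')=\prod_{i\text{ large}}\mathbb E\,\mathbf e\big(\zeta v_i'(J_i(1)-p_i)\big)\cdot\exp\Big(-2\pi^2\sum_{i\text{ small}}p_i(1-p_i)(\omega'w_i+\zeta v_i')^2\Big).$$

The function $Q$ is a Gaussian in $\omega'$, with height at most one, width $\Theta(n^{-1/2})$ and center $O(L^2/\sqrt n)$. Its Fourier transform at $y$ has modulus at most $Cn^{-1/2}e^{-cy^2/n}$. We may therefore extend first the $\omega'$-integral and then the $t$-integral to $\mathbb R$, at negligible cost. Fourier inversion gives
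$$\Gamma(\zeta)/h=Q(0)+\tilde O(n^{-1/6}).$$
The same factor estimates at $(\omega',t)=(0,1)$ give $Q(0)=\mathbb E\,\mathbf e(\zeta Y')+\tilde O(n^{-1/6})$. ∎
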